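\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Minimax Estimation of Individual Level Effect Curves over
Arbitrary Kernel Families with Continuous Treatment Dosage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual level effect curves average the dose response over a kernel
neighborhood of a patient, and serve as the input of tree-based dose finding.
Wang and Wang (2023) obtained the rate $n^{-2/5}$, plus a doubly robust
remainder, and a normal limit for one pre-specified kernel. In practice,
however, kernels are learned from the data. In this paper we estimate the curves
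of a whole kernel family at once, by splitting each kernel into increments and
giving each increment its own bandwidths. For every family and every set of
distinct covariate values, we determine the minimax risk within a factor
$\log n$. If the dose response has smoothness $s$, the one-kernel rate
$n^{-s/(2s+1)}$ holds simultaneously for entropy exponents below $2+1/s$, which
is beyond the Donsker range, and is impossible above it. For smooth kernels we
find the exact rate, including a logarithm at the threshold, and show that the
original estimator can lose a power of $n$. We also prove asymptotic normality
for a kernel selected with the same outcomes.
\end{abstract}

\section{Introduction}

Personalized dose finding asks which dose is best for a patient with given
characteristics. \citet{WW} approach this question in two steps. They attach to
each patient an effect curve, which averages the dose responses of similar
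patients with weights given by a kernel, and then fit a decision tree to these
curves. Their main results (Theorems 2.3 and 2.4) concern the first step. A
doubly robust local linear estimator with bandwidth $b$ has error
$O_P\{(nb)^{-1/2}+b^2+r\}$, where $r$ bounds the product of the errors of two
working models, and it is asymptotically normal.

These results cover one kernel, fixed in advance, at one dose. The tree uses
many kernels at all doses, and the kernels are built from a flexible regression
on the same outcomes. What is needed is a guarantee for all kernels that the
search could return. Such a family may be very large.

The related literature falls into two groups. The first studies a single curve.
It includes the doubly robust estimators of \citet{Kennedy} and \citet{CL}, the
higher order corrections of \citet{BK}, the minimax bounds of \citet{KW}, and
the inference uniform in the dose of \citet{AHZ}. The second studies many
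subgroups or rules at once. \citet{KZ} and \citet{AFX} bound the error of a
smoothed criterion through Rademacher complexity or VC dimension, and \citet{BS}
prove uniform convergence of splitting criteria for dose-response trees. The
usual method is to fix a smoother and then bound its supremum. We will see that
for rich families the smoother itself has to change.

Two results from other areas are closest to ours. \citet{TLY} estimate a
conditional distribution in Wasserstein distance, that is, uniformly over
Lipschitz test functions. Their upper bound, which holds up to logarithms,
already has an elbow that corresponds to our threshold $2+1/s$ for that class.
\citet{BM} estimate means uniformly over a class by applying a robust mean
estimator to each link of a chain. We borrow this design. Their bounds involve
Gaussian complexity, while smoothing bias leads us to a different geometry. We
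know of no earlier minimax theory for effect curves over an arbitrary family.

We propose a chained doubly robust estimator whose bandwidth varies with both
the link and the patient. Our main result, Theorems~\ref{upper} and~\ref{lower},
shows that it is minimax within a factor $\log n$ for \emph{every} kernel
family, with no structural or entropy assumption. At $s=2$, the rate of
\citet{WW} then holds simultaneously over families with entropy exponent below
$5/2$, and this threshold is sharp. A normal limit holds for kernels selected
from such families.

Section 2 presents the estimator and the minimax bounds. Section 3 treats
population curves and inference after kernel search. Section 4 gives examples
and a comparison with the original estimator, and Section 5 discusses
limitations. Proofs are in the Appendix.

\section{Simultaneous Counterfactual Outcome Estimation With Continuous Dosage}

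We observe $n\ge3$ independent copies $(X_i,A_i,Y_i)$ of covariates with law
$P$, a dose in $[0,1]$ with conditional density $\pi(a\mid x)$, and an outcome.
Let $\mu(x,a)=\E(Y\mid X=x,A=a)$. This is the conditional counterfactual mean
under consistency and no unmeasured confounding. A kernel is a function $K$ of
the covariates with values in $[0,1]$. Its population and sample effect curves
are
\[
\theta_K(a)=\frac{P\{K\mu(\cdot,a)\}}{PK},\qquad
\theta_{K,n}(a)=\ip{w_K}{\bm\mu(a)},
\]
where $w_{K,i}=K(X_i)/\sum_jK(X_j)$ and $\bm\mu(a)=(\mu(X_i,a))_{i\le n}$.

In this section we condition on the covariates and estimate $\theta_{K,n}$ for
all $K$ in a family $\K$, none of whose members vanishes on the whole sample.
Fix $\tau\in(0,1/2)$. The set $\D$ of target doses is either one point of
$[\tau,1-\tau]$ or that entire interval. We put $k_*=1$ in the first case and
$k_*=\log n$ in the second. Suprema are assumed measurable.

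\subsection{Working Models}

The fits $\hat\mu$ and $\hat\pi$ come from an independent training sample, on
which we condition. We assume the following throughout.
\begin{itemize}
\item[(A1)] $|Y|\le1$, $|\hat\mu|\le1$, and $\pi,\hat\pi\in[1/B,B]$, where
$B\ge2$.
\item[(A2)] For some $s,L>0$, with $\ell=\lceil s\rceil-1$, and for all
$x,t,t'$,
\[
|\partial_t^\ell\mu(x,t)-\partial_t^\ell\mu(x,t')|\le L|t-t'|^{s-\ell}.
\]
\item[(A3)] For all $x$,
$\beta(x):=\sup_t|\hat\mu(x,t)-\mu(x,t)|\,|\hat\pi(t\mid x)-\pi(t\mid x)|\le r\le1$.
\end{itemize}
Condition (A3) is the product condition of \citet{WW}. The number $r$ may depend
on $n$, and either model may be misspecified. No smoothness in $x$ is required.
Condition (A2) places smoothness on each patient's response and not only on the
averaged curves; Theorem~\ref{smooth}(c) shows that this is needed. In this
section, $c,C>0$ depend only on $s,L,B,\tau$ and the smoother $H$ below. We
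write
\[
p=2+\frac1s,\qquad q=\frac{p}{p-1}=\frac{2s+1}{s+1},
\]
so that $n^{-1/p}=n^{-s/(2s+1)}$ is the usual rate for one curve.

\subsection{Doubly Robust Estimator of a Weighted Contrast}

Let $H$ be symmetric, Lipschitz and supported on $[-\tau,\tau]$, with $\int H=1$
and $\int u^jH(u)\,du=0$ for $1\le j\le\ell$. For $0<b\le1$, put
$H_b=b^{-1}H(\cdot/b)$ and form the standard doubly robust score of the smoothed
curve,
\[
\xi_i(a,b)=H_b(A_i-a)\frac{Y_i-\hat\mu(X_i,A_i)}{\hat\pi(A_i\mid X_i)}
+\int H_b(t-a)\hat\mu(X_i,t)\,dt .
\]
Given $v\in\mathbb R^n$ and a real $k\ge1$, we estimate $\ip v{\bm\mu(a)}$ as
follows. If $v$ has at most $k$ nonzero entries, set $T_k(v;a)=0$. Otherwise set
\[
T_k(v;a)=\sum_{i:\,0<b_i<1}v_i\,\xi_i(a,b_i),\qquad
b_i=\min\{1,(|v_i|/\lambda)^{1/(s+1)}\},
\]
where $\lambda>0$ solves $\sum_ib_i^{2s+1}=k$. The error is governed by the norm
\[
\|v\|_{(k)}=\max_{f\in F_k}\ip vf,\qquad
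F_k=\Big\{f\in[-1,1]^n:\sum_i|f_i|^p\le k\Big\},
\]
which plays the role of the modulus of continuity of \citet{Donoho}.

\begin{theorem}[Double Robustness]\label{link}
For $k\ge k_*$ and $u\ge0$, with probability at least $1-2e^{-u}$,
\[
\sup_{a\in\D}|T_k(v;a)-\ip v{\bm\mu(a)}|
\le C(1+u/k)\|v\|_{(k)}+C\sum_i|v_i|\beta(X_i).
\]
\end{theorem}

A larger $k$ widens the bandwidths. This buys enough confidence for a union
bound over exponentially many contrasts, and the added bias is small when $v$ is
small.

\subsection{Effect Curve Estimation over a Kernel Family}

Let $W\subset\mathbb R^n$ be compact and $J=\lfloor\log_2n\rfloor$. Put
$e_0=\max_{w\in W}\|w\|_q$. For $1\le j\le J$, let $e_j$ be the least radius at
which $W$ can be covered by at most $2^{2^j}$ balls of the norm
$\|\cdot\|_{(2^j)}$ with centers in $W\cup\{0\}$. Chaining with a different
distance at each level goes back to \citet{Tal}.

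\begin{algorithm}[ht]
\caption{Chained estimation of $\ip w{\bm\mu(a)}$ for all $w\in W$}
\begin{algorithmic}[1]
\State Compute $\eta_j=(n/2^j)^{1/p}e_j$ for $0\le j\le J$. Set $j_0=0$.
\State Let $j_m$ be the first $j\in(j_{m-1},J]$ with
$\eta_j\le\eta_{j_{m-1}}/2$, or $J$ if there is none. Stop at $j_M=J$. Put
$k_m=2^{j_m}$.
\State Let $\Pi_0w=0$, and let $\Pi_mw$ be a nearest center to $w$ in an optimal
cover at level $j_m$. Define the links $v_m=\Pi_mw-\Pi_{m-1}w$.
\State Return $\hat T_W(w;a)=\sum_{m=1}^MT_{k_m\vee k_*}(v_m;a)$.
\end{algorithmic}
\end{algorithm}

Now let $W$ be the closure of $\{w_K:K\in\K\}$. Our estimator $\hat\theta_K(a)$
is $\hat T_W(w_K;a)$ truncated to $[-1,1]$. Let
$\kappa_n=\inf_K\{\Pn K/\max_iK(X_i)\}$. Then $\kappa_n\ge1/n$, and
$e_0\le(n\kappa_n)^{-1/p}$ because $\|w\|_q^q\le\|w\|_\infty^{q-1}$ on $W$.

\begin{theorem}[Simultaneous Error Bound]\label{upper}
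For every family $\K$ and every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\sup_{K\in\K,\,a\in\D}|\hat\theta_K(a)-\theta_{K,n}(a)|
\le C(1+t)\Big(\sum_{j=0}^Je_j+k_*^{1/p}e_0\Big)+Cr\log\frac e{\kappa_n}.
\]
\end{theorem}

The sup norm in (A3) is not essential. For any $u>1$, the bound holds with $r$
replaced by $\sup_K\{\sum_iw_{K,i}\beta(X_i)^u\}^{1/u}$ and with $C$ depending
also on $u$.

Let $\mathcal R_n$ be the minimax expected value of the loss in
Theorem~\ref{upper}. The infimum is over all estimators, which may use
$\hat\mu$ and $\hat\pi$. The supremum is over all conditional laws and fits
satisfying (A1)--(A3).

\begin{theorem}[Minimax Risk of Every Family]\label{lower}
For every $n\ge3$, all distinct $X_1,\dots,X_n$ and every family $\K$,
\[
c\Big(\max_{0\le j\le J}e_j+r\Big)\le\mathcal R_n
\le C\log n\,\Big(\max_{0\le j\le J}e_j+r\Big).
\]
The upper bound is attained by $\hat\theta_K$.
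\end{theorem}

These bounds apply to kernels $K_1,\dots,K_n$ selected from $\K$ in any way. In
particular, take any class of trees $g$ with doses in $\D$. A maximizer of
$n^{-1}\sum_i\hat\theta_{K_i}\{g(X_i)\}$ maximizes
$n^{-1}\sum_i\theta_{K_i,n}\{g(X_i)\}$ up to twice the bound of
Theorem~\ref{upper}.

\section{Population Curves and Inference After Kernel Search}

The covariates are now random, and $\K$ is a fixed family with
$PK\ge\kappa>0$. If some kernel vanishes on the whole sample, we set all
estimates to zero. Let $\delta_0=1$. For $j\ge1$, let $\delta_j$ be the infimal
radius of a cover of $\K$ by $2^{2^j}$ balls of $L_q(\Pn)$ centered in $\K$. We
say that $\K$ has entropy exponent $\rho>0$ if
\begin{equation}\label{ent}
\E\delta_j\le\Lambda2^{-j/\rho}\qquad\text{for all $n$ and }0\le j\le J.
\end{equation}
This holds, for example, if the uniform $L_2$ entropy at radius $\delta$ is
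$O(\delta^{-\rho})$. The classical Donsker condition is then $\rho<2$. Constants
may now depend also on $\kappa,\Lambda,\rho$. Define
\[
\Psi_n=\begin{cases}
n^{-s/(2s+1)},&\rho<2+1/s,\\
n^{-s/(2s+1)}\log n,&\rho=2+1/s,\\
n^{-1/\rho},&\rho>2+1/s.
\end{cases}
\]
Let $\mathcal R_n^{\rm pop}$ be the minimax risk with $\theta_K$ in place of
$\theta_{K,n}$, for a given $P$. Our estimator does not use $P$, while our lower
bounds allow $P$ to be known. Covering numbers are denoted by $N(\cdot)$.

\begin{theorem}[Convergence Rate and Entropy Threshold]\label{pop}
\leavevmode
\begin{itemize}
\item[(a)] Under \eqref{ent},
\[
\E\sup_{K\in\K,\,a\in\D}|\hat\theta_K(a)-\theta_K(a)|
\le C\{\Psi_n+(k_*/n)^{1/p}+r\}.
\]
\item[(b)] Take any $P$ and any family with $PK\ge\kappa$. If
$\liminf_nn^{1/p}\mathcal R_n^{\rm pop}<\infty$, even for one dose and $r=0$,
then
\[
\log N\big(\delta,\{K/PK:K\in\K\},L_q(P)\big)=O(\delta^{-(2+1/s)})
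\qquad(\delta\to0).
\]
\end{itemize}
\end{theorem}

For inference, fix one dose $a$. Let $\hat K\in\K$ be any function of all the
data. Let $\tilde K\in\K$ be a pilot kernel that depends only on the training
sample and the covariates. For $0\le l\le n$, let $W_l$ be the closure of
\[
\{w_K-w_{\tilde K}:K\in\K,\ \|K-\tilde K\|_{L_q(\Pn)}\le2^{-l}\}.
\]
Let $\hat l$ be the largest $l\le n$ with
$\|\hat K-\tilde K\|_{L_q(\Pn)}\le2^{-l}$, and put
\[
\hat\Delta=\hat T_{W_{\hat l}}(w_{\hat K}-w_{\tilde K};a),\qquad
\check\theta=\sum_iw_{\tilde K,i}\,\xi_i(a,b)+\hat\Delta .
\]

\begin{theorem}[Asymptotic Normality for a Selected Kernel]\label{clt}
Assume \eqref{ent} with $\rho<2+1/s$, and
$\|\hat K-\tilde K\|_{L_q(\Pn)}=o_P(1)$.
\begin{itemize}
\item[(a)] We have
$\hat\Delta=\theta_{\hat K}(a)-\theta_{\tilde K}(a)+o_P(n^{-1/p}+r)$.
\item[(b)] Suppose also that $\|\tilde K-K_0\|_{L_q(\Pn)}=o_P(1)$ for a fixed
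$K_0\in\K$, that $\hat\mu\to\mu^*$ and $\hat\pi\to\pi^*$ uniformly, and that
\[
V(x,t)=\frac{\pi(t\mid x)}{\pi^*(t\mid x)^2}
\big[\operatorname{var}(Y\mid x,t)+\{\mu(x,t)-\mu^*(x,t)\}^2\big]
\]
is continuous at $t=a$ for each $x$. If $nb\to\infty$, $nb^{2s+1}=O(1)$ and
$r\sqrt{nb}\to0$, then
\[
\sqrt{nb}\,\{\check\theta-\theta_{\hat K}(a)-\mathrm{bias}_n\}
\overset d\to N\Big(0,\frac{P\{K_0^2V(\cdot,a)\}}{(PK_0)^2}\int H^2\Big),
\]
where
$\mathrm{bias}_n=\int H_b(t-a)\theta_{\tilde K,n}(t)\,dt-\theta_{\tilde K,n}(a)=O(b^s)$.
\end{itemize}
\end{theorem}

The kernel may converge arbitrarily slowly, and its selection adds nothing to
the asymptotic variance. The bias can be dropped if $nb^{2s+1}\to0$. If $s=2$
and each $\mu(x,\cdot)$ is twice differentiable at $a$, the bias has the
familiar form $\frac12b^2\theta_{K_0}''(a)\int u^2H(u)\,du+o_P(b^2)$.

\section{Examples and Comparison}

For the first example, let $P$ be uniform on $[0,1]^d$. For a non-integer
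$\gamma>0$, consider the H\"older family
$\K_\gamma=\{K:\|K-1/2\|_{C^\gamma}\le1/4\}$ and put $\rho=d/\gamma$. Constants
may depend on $d$ and $\gamma$.

\begin{theorem}[Smooth Kernels]\label{smooth}
For $\K_\gamma$ and all large $n$, the following hold.
\begin{itemize}
\item[(a)] $\mathcal R_n^{\rm pop}\asymp\Psi_n+(k_*/n)^{1/p}+r$.
\item[(b)] Let $s=2$. Apply the local linear estimator of \citet{WW} to each
$K\in\K_\gamma$, with a compactly supported smoothing kernel and a common
deterministic bandwidth satisfying $b\to0$ and $nb\to\infty$. Its worst-case
risk is at least $cn^{-2/(2\rho+1)}$, even for one dose and $r=0$.
\item[(c)] If the smoothness condition (A2) is imposed only on the curves
$\theta_K$, $K\in\K_\gamma$, then every estimator has worst-case risk at least
$cn^{-s/(s\rho+1)}$.
\end{itemize}
\end{theorem}

The original estimator therefore loses a power of $n$ for every $\rho>2$. For
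instance, with $d=6$, $\gamma=5/2$, one dose and $r=0$, its risk is at least of
order $n^{-10/29}$, while ours is of order $n^{-2/5}$. Part (a) at $\rho=2+1/s$
also shows that the sum in Theorem~\ref{upper} cannot be replaced by its largest
term.

The second example concerns subgroups. Here the use of $L_q$ with $q<2$ matters.

\begin{theorem}[Subgroups]\label{sets}
Let $\K$ consist of indicators of sets of probability at least $\kappa$, with
$L_1(P)$ bracketing entropy $O(\delta^{-\nu})$, $\nu>0$. Then \eqref{ent} holds
with $\rho=q\nu$. Thus $\Psi_n=n^{-s/(2s+1)}$, and the entropy condition of
Theorem~\ref{clt} is met, whenever $\nu<1+1/s$.
\end{theorem}

Convex subsets of $[0,1]^d$ have $\nu=(d-1)/2$ when $d\ge2$ and $P$ has a
bounded density \citep[Section 2.7]{VW}. Hence, with three covariates, the
curves of all convex subgroups of probability at least $\kappa$ can be estimated
at the rate of one curve. This is so although the convex sets in three
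dimensions are not a Donsker class for the uniform law \citep{Dudley}.

\section{Discussion}

The rate and the normal limit known for one pre-specified kernel extend to
kernels learned from the same outcomes, over families larger than Donsker
classes. The reason is that a fine increment of a kernel carries little bias, so
it can be smoothed much more heavily than the kernel as a whole.

Several limitations remain. For a general family our bounds differ by a factor
$\log n$. The estimator uses the value of $s$ and an independent training
sample, and its covers can be exponentially large. Theorems~\ref{upper}
and~\ref{lower} apply to the range of any kernel search, but we have not
verified \eqref{ent} for the particular BART-based search of \citet{WW}. Like
their theorems, ours concern a single decision stage.

\appendix
\section{Proofs}

Directly from the definition, $\|v\|_{(1)}=\|v\|_q$, and $\|v\|_{(k)}=\|v\|_1$
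if $v$ has at most $k$ nonzero entries. Since $(k/k')^{1/p}F_{k'}\subset F_k$,
\begin{equation}\label{scale}
\|v\|_{(k')}\le(k'/k)^{1/p}\|v\|_{(k)}\qquad(1\le k\le k').
\end{equation}
For a set $U$ we write $\|f\|_U=\sup_{u\in U}|\ip uf|$. The unit ball of
$\ell_p$ or $L_p$ is $\mathbb B_p$.

\subsection{Proof of Theorem \ref{link}}

If $v$ has at most $k$ nonzero entries, the error is at most
$\|v\|_1=\|v\|_{(k)}$. Otherwise $\lambda$ exists by continuity. As $sp=2s+1$,
the vector $(\operatorname{sign}(v_i)b_i^s)_i$ lies in $F_k$. Also
$|v_i|\ge\lambda b_i^{s+1}$, with equality if $b_i<1$. Hence
\begin{equation}\label{lam}
\lambda k\le\sum_i|v_i|b_i^s\le\|v\|_{(k)}.
\end{equation}
With the nuisance functions evaluated at $(X_i,t)$,
\begin{equation}\label{mean}
\E\xi_i(a,b)=\int H_b(t-a)\Big\{\mu+\frac{(\mu-\hat\mu)(\pi-\hat\pi)}{\hat\pi}\Big\}dt .
\end{equation}
By Taylor's theorem this differs from $\mu(X_i,a)$ by at most
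$C\{b^s+\beta(X_i)\}$. An omitted index with $b_i=1$ contributes bias at most
$|v_i|=|v_i|b_i^s$. By \eqref{lam}, the total bias is at most
$C\|v\|_{(k)}+C\sum_i|v_i|\beta(X_i)$.

By (A1), $|\xi_i(a,b)|\le C/b$ and $\E\xi_i(a,b)^2\le C/b$. So the summands of
$T_k$ are bounded by $C\lambda$, and their variances add up to at most
$C\lambda^2\sum_ib_i^{2s+1}=C\lambda^2k$. Bernstein's inequality gives
$|T_k-\E T_k|\le C\lambda(k+u)$ with probability at least $1-2e^{-u}$. With
\eqref{lam}, this proves the claim for one dose.

For the interval, let $\varsigma=\min(s,1)$. Since $H$ is bounded and Lipschitz,
\[
|v_i|\,|\xi_i(a,b_i)-\xi_i(a',b_i)|
\le C|v_i|b_i^{-1-\varsigma}|a-a'|^\varsigma\le C\lambda|a-a'|^\varsigma
\]
for $0<b_i<1$. Passing to a grid of mesh $n^{-1/\varsigma}$ therefore changes
the supremum of $|T_k-\E T_k|$ by at most $C\lambda$. A union bound over the
grid replaces $u$ by $u+C\log n\le u+Ck$. \qed

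\subsection{Proof of Theorem \ref{upper}}

We prove a more general bound. For any compact $W$ with
$\max_W\|w\|_1\le2$, with probability at least $1-e^{-t}$,
\begin{multline}\label{general}
\sup_{w\in W,\,a\in\D}|\hat T_W(w;a)-\ip w{\bm\mu(a)}|\\
\le C(1+t)\Big(\sum_{j=0}^Je_j+k_*^{1/p}e_0\Big)+Cr\log(1+\eta_0).
\end{multline}
The theorem follows because $\eta_0\le\kappa_n^{-1/p}$ for kernel weights.

By \eqref{scale}, $e_{j+1}\le2^{1/p}e_j$, so $\eta_j$ is nonincreasing. For
$1\le m\le M$, the choice of levels gives
\[
\eta_{j_{m-1}}\le2^{1-m}\eta_0,\qquad \eta_{j_{m-1}}\le2\eta_{j_m-1}.
\]
The triangle inequality through $w$ and \eqref{scale} give
\begin{equation}\label{links}
\|v_m\|_{(k)}\le2(k/n)^{1/p}\eta_{j_{m-1}}\qquad(k\ge k_m).
\end{equation}
At $k=k_m$ the right side is at most $Ce_{j_m-1}$. At $k=k_*>k_m$ it is at most
$2^{2-m}k_*^{1/p}e_0$. Thus
\[
\sum_m\|v_m\|_{(k_m\vee k_*)}\le C\Big(\sum_je_j+k_*^{1/p}e_0\Big).
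\]
Taking $k=n$ in \eqref{links} gives
\[
\sum_m\|v_m\|_1\le4\sum_{m\ge1}\min(1,2^{-m}\eta_0)\le C\log(1+\eta_0).
\]
The part that is not estimated satisfies $\|w-\Pi_Mw\|_1\le2^{1/p}e_J$.

As $w$ varies, $v_m$ takes at most $4^{k_m}$ values. Apply Theorem~\ref{link} to
each, with $k=k_m\vee k_*$ and $u=2k_m+t$. Since $k_m\ge2^m$, the total failure
probability is at most $2e^{-t}\sum_{m\ge1}(4/e^2)^{2^m}<e^{-t}$. Summing over
the links proves \eqref{general}.

For the remark after the theorem, use $|v_m|\le\Pi_mw+\Pi_{m-1}w$ and H\"older's
inequality:
\[
\sum_i|v_{m,i}|\beta(X_i)\le\|v_m\|_1^{1-1/u}
\Big\{2\sup_K\sum_iw_{K,i}\beta(X_i)^u\Big\}^{1/u}.
\]
The first factors add up to at most $C_u\log(e/\kappa_n)$. \qed

\subsection{Proof of Theorem \ref{lower}}

The upper bound follows by integrating the tail in Theorem~\ref{upper}. For the
lower bound, Fano's inequality controls covering numbers of a set of
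\emph{responses}, and these must be converted into covering numbers of the
\emph{kernels}. \citet{HPR} used entropy duality for a similar purpose in
learning theory. The next lemma is a form of the duality theorem of \citet{BPST}
for uniformly convex spaces. We include a proof.

\begin{lemma}\label{dual}
Let $U\subset L_q$ have diameter at most $D$. Suppose that, for every $k\ge1$,
$\mathbb B_p$ is a union of at most $16^k$ sets of $\|\cdot\|_U$-diameter at
most $Dk^{-1/p}$. Then, for every $k\ge1$, $U$ is a union of at most $2^k$ sets
of $L_q$-diameter at most $C_pDk^{-1/p}$.
\end{lemma}

\begin{proof}
Put $\zeta=4^{-p}/(2p)$ and $D_m=2^{-m}D$. We construct partitions of $U$ into
$N_m$ cells of diameter at most $D_m$, starting with $N_0=1$. Given the $m$th
partition, take $k=(2^m/\zeta)^p$ and split $\mathbb B_p$ into at most $16^k$
pieces of $\|\cdot\|_U$-diameter at most $\zeta D_m$. Fix a cell and a point
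$u_0$ in it. For each $u$ in the cell, choose $f_u\in\mathbb B_p$ with
$\ip{u-u_0}{f_u}=\|u-u_0\|_q$. Group the points $u$ by the piece containing
$f_u$ and by the integer part of $\|u-u_0\|_q/(\zeta D_m)$.

Let $u,u'$ be in one group. Write $x=u-u_0$, $y=u'-u_0$ and
$h=\max(\|x\|_q,\|y\|_q)\le D_m$. Then
\[
\|x+y\|_q\ge\ip{x+y}{f_u}\ge\|x\|_q+\|y\|_q-2\|f_u-f_{u'}\|_U\ge2h-3\zeta D_m.
\]
Clarkson's inequality for $1<q\le2$ states that
\[
\|(x+y)/2\|_q^p+\|(x-y)/2\|_q^p\le\{(\|x\|_q^q+\|y\|_q^q)/2\}^{p/q},
\]
and the right side is at most $h^p$. Therefore
\[
\|(x-y)/2\|_q^p\le h^p-(h-\tfrac32\zeta D_m)_+^p\le\tfrac32p\zeta D_m^p\le(D_m/4)^p.
\]
The groups have diameter at most $D_{m+1}$, and
$N_{m+1}\le N_m16^k(1+1/\zeta)$. Hence $\log_2N_m\le C2^{mp}$. For a given $k$,
use the largest $m$ with $C2^{mp}\le k$, or $m=0$ if there is none.
\end{proof}

We use three published results. Below, $\varepsilon$ is a vector of independent
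random signs and $G$ is a standard Gaussian vector.
\begin{itemize}
\item[(F)] Fano's inequality \citep[Chapter 2]{Tsy}. Let $k\ge1$. Suppose that
at least $8^k$ laws have Kullback--Leibler divergence at most $k/4$ from a
common law, and that their targets are pairwise at distance at least $\delta$.
Then the minimax risk is at least $\delta/4$.
\item[(B)] The Bernoulli theorem \citep{BL}. Every bounded
$W\subset\mathbb R^n$ satisfies $W\subset U_1+U_2$, where both
$\sup_{U_1}\|u\|_1$ and $\E\sup_{U_2}\ip uG$ are at most
$C\,\E\sup_W\ip w\varepsilon$, with $C$ universal.
\item[(S)] The dual Sudakov inequality \citep{PT}. For bounded
$U\subset\mathbb R^n$,
$\log N(\delta,\mathbb B_2,\|\cdot\|_U)\le C(\E\|G\|_U/\delta)^2$, with $C$
universal.
\end{itemize}
It suffices to treat one dose $a$. Write $R=\mathcal R_n$. In all lower bounds
of this paper we take $Y\in\{-1,1\}$, $\hat\mu=0$ and $\hat\pi=1$. We also take
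$\pi=1$ unless stated otherwise, so that (A3) holds. As the $X_i$ are distinct,
the functions $\mu(X_i,\cdot)$ can be specified separately.

\paragraph{Step 1: covering the responses.}
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-\tau/2,\tau/2]$ and
vanishes outside $[-\tau,\tau]$. For $0<|z|\le1$, let
\[
g_z(t)=c_0z\,\psi\{(t-a)/|z|^{1/s}\},\qquad g_0=0.
\]
The H\"older seminorm of $g_z$ on $\mathbb R$ does not depend on $z\ne0$, so
(A2) holds for a small $c_0\le1/2$. Also $\int g_z^2\le c_0^2|z|^p$. For
$f\in F_k$, take $\mu(X_i,\cdot)=g_{f_i}$. The target is
$w\mapsto c_0\ip wf$. Bounding each patient's divergence by the $\chi^2$
divergence, the divergence from the law with $\mu=0$ is at most
$\sum_i\int g_{f_i}^2\le k/4$.

By (F), a subset of $F_k$ that is $5R/c_0$-separated in $\|\cdot\|_W$ has fewer
than $8^k$ points. So $F_k$ is covered by at most $8^k$ balls of
$\|\cdot\|_W$-radius $CR$ centered in $F_k$. The two-point bound for
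$f\in F_1=\mathbb B_p$ against $0$, with Pinsker's inequality, gives
$R\ge c_0\|f\|_W/4$. Hence $0<e_0\le CR$.

\paragraph{Step 2: random signs.}
Take $\mu(X_i,\cdot)\equiv\varepsilon_i/2$. The outcomes can be generated as
follows. Put each index in a set $S$ independently with probability $1/2$. Let
$Y_i=\varepsilon_i$ outside $S$, and let $Y_i$ be a fresh random sign on $S$.
Given the data and $S$, the vector $\varepsilon1_{S^c}$ is known and
$\varepsilon1_S$ is symmetric. The triangle inequality, and then Jensen's
inequality over $S$, give
\[
R\ge\tfrac12\E\|\varepsilon1_S\|_W\ge\tfrac14\E\|\varepsilon\|_W.
\]

\paragraph{Step 3: covering the kernels.}
Lemma~\ref{dual} requires a cover of the whole ball $k^{1/p}\mathbb B_p$, while
Step 1 covers only its intersection with the cube. By (B) and Step 2, write each
$w\in W$ as $w'+u_w$, where $\|w'\|_1\le CR$ and the set $U=\{u_w:w\in W\}$
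satisfies $\E\sup_U\ip uG\le CR$. For $u\in U$ we have
$\|u\|_2\le\|u\|_q\le e_0+CR\le CR$. Thus, for any $u_0\in U$,
\[
\E\|G\|_U\le\|u_0\|_2+2\E\sup_{u\in U}\ip uG\le CR.
\]
By (S), $\sqrt k\,\mathbb B_2$ is covered by at most $2^k$ balls of
$\|\cdot\|_U$-radius $CR$. Since $\|f\|_U\le\|f\|_W+CR\|f\|_\infty$, Step 1
covers $F_k$ by at most $8^k$ such balls. Separating the coordinates of absolute
value above one, and using $p>2$, gives
\[
k^{1/p}\mathbb B_p\subset F_k+\sqrt k\,\mathbb B_2 .
\]
So Lemma~\ref{dual} applies with $D=CR$. If $u_w$ and $u_{\bar w}$ lie in the
same one of the resulting $2^k$ sets, then
\[
\|w-\bar w\|_{(k)}\le\|w'-\bar w'\|_1+k^{1/p}\|u_w-u_{\bar w}\|_q\le CR.
\]
Taking $k=2^j$ proves $e_j\le CR$ for $1\le j\le J$.

\paragraph{Step 4: the product term.}
We use a mixture of the type introduced by \citet{Robins}. Let $\phi$ be the
cosine wave of period one with $\phi(a)=1$, so that $\int_0^1\phi=0$. Under
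$Q_\varepsilon$, take $\mu(X_i,\cdot)\equiv\varepsilon_i/2$ and
$\pi(t\mid X_i)=1+cr\varepsilon_i\phi(t)$. Under $Q$, take $\pi=1$ and
$\mu(X_i,t)=cr\phi(t)/2$. All these laws satisfy (A1)--(A3) for small $c$. The
average over $\varepsilon_i$ of the density of $(A_i,Y_i)$ is
\[
\E_\varepsilon\tfrac12\{1+cr\varepsilon_i\phi(t)\}(1+y\varepsilon_i/2)
=\tfrac12\{1+ycr\phi(t)/2\}.
\]
Hence $\E_\varepsilon Q_\varepsilon=Q$, and any estimator has the same mean
under both. For any one kernel, the target has mean zero under the mixture and
equals $cr/2$ under $Q$. Therefore $2R\ge cr/2$. \qed

\subsection{Proof of Theorem \ref{pop}}

\begin{lemma}\label{emp}
Under \eqref{ent}, every fixed $g$ with $|g|\le1$ satisfies
\[
\E\sup_K|(\Pn-P)Kg|\le C\Phi_n,\quad
\Phi_n=\sum_{j=0}^J\min\{(2^j/n)^{1/2},(2^j/n)^{1/p}2^{-j/\rho}\}.
\]
Moreover $\Phi_n\le C\Psi_n$, and $\Phi_n=o(n^{-1/p})$ if $\rho<p$.
\end{lemma}

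\begin{proof}
Symmetrize, and chain from zero along the covers defining $\delta_j$. At level
$j\ge1$, with $k=2^j$, there are at most $4^k$ link vectors
$v=n^{-1}((K'-K'')(X_i)g(X_i))_i$. They satisfy $\|v\|_2\le n^{-1/2}$ and
$\|v\|_q\le Cn^{-1/p}\delta_{j-1}$. The sub-Gaussian maximal inequality gives
$\E_\varepsilon\max_v|\ip v\varepsilon|\le C\sqrt{k/n}$.

Alternatively, the $k$ largest entries of $v$ have $\ell_1$ norm at most
$k^{1/p}\|v\|_q$. The other entries are at most $k^{-1/q}\|v\|_q$ in absolute
value, so their $\ell_2$ norm is at most $k^{1/2-1/q}\|v\|_q$. Applying the
maximal inequality to these entries gives the bound
$C(k/n)^{1/p}\delta_{j-1}$. The end of the chain contributes at most
$C\delta_J$. Taking expectations proves the first claim.

The second claim follows from
$\sum_{j\le J}(2^j/n)^{1/p}2^{-j/\rho}\asymp\Psi_n$. If $\rho<p$, each term of
$n^{1/p}\Phi_n$ tends to zero and is dominated by the summable sequence
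$2^{j(1/p-1/\rho)}$. This proves the third.
\end{proof}

\paragraph{Part (a).}
Let $\Omega_n=\{\inf_K\Pn K\ge\kappa/2\}$. By the lemma and Markov's inequality,
$\Pr(\Omega_n^c)\le C\Phi_n$, and the loss is always at most two. On $\Omega_n$
we have $\kappa_n\ge\kappa/2$ and
\begin{equation}\label{lip}
\|w_K-w_{K'}\|_q\le Cn^{-1/p}\|K-K'\|_{L_q(\Pn)}.
\end{equation}
Thus $e_j\le C(2^j/n)^{1/p}\delta_j$, and Theorem~\ref{upper} gives the required
bound for $\hat\theta_K-\theta_{K,n}$. Next, since $|\theta_{K,n}|\le1$,
\begin{equation}\label{transfer}
\kappa|\theta_{K,n}(a)-\theta_K(a)|\le|(\Pn-P)K\mu(\cdot,a)|+|(\Pn-P)K|.
\end{equation}
Lemma~\ref{emp} finishes the proof for one dose. For the interval, (A1) and (A2)
make $\mu(x,\cdot)$ uniformly H\"older of order $\varsigma$. A grid of mesh
$n^{-1/\varsigma}$ and the bounded differences inequality then add at most
$C(\log n/n)^{1/2}\le C(k_*/n)^{1/p}$.

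\paragraph{Part (b).}
Let $U=\{K/PK:K\in\K\}\subset L_q(P)$, and suppose that
$\mathcal R_n^{\rm pop}\le D_0n^{-1/p}$ for infinitely many $n$. Fix $k\ge1$.
Suppose that $\lceil8^k\rceil$ bounded functions $f\in\mathbb B_p$ are
$\delta$-separated in $\|\cdot\|_U$. For large $n$ we may take
$\mu(x,\cdot)=g_{z(x)}$ with $z=(k/n)^{1/p}f$. The divergence from $\mu=0$ is at
most $k/4$, so (F) gives $c_0(k/n)^{1/p}\delta/4\le D_0n^{-1/p}$. That is,
$\delta\le4D_0k^{-1/p}/c_0$.

Bounded functions are dense in $\mathbb B_p$, and
$\|\cdot\|_U\le\kappa^{-1}\|\cdot\|_p$. Hence $\mathbb B_p$ is covered by at
most $8^k$ balls of $\|\cdot\|_U$-radius $CD_0k^{-1/p}$. Apply Lemma~\ref{dual}
with $D=C(D_0+1/\kappa)$. \qed

\subsection{Proof of Theorem \ref{clt}}

Given the covariates, the sets $W_l$ are fixed. On $\Omega_n$, \eqref{lip} gives
\[
e_j(W_l)\le C(2^j/n)^{1/p}\min(2^{-l},\delta_j),\qquad \eta_0(W_l)\le C2^{-l}.
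\]
Since $\rho<p$, we have
$\sum_j2^{j/p}\min(2^{-l},\Lambda2^{-j/\rho})\le C2^{-l(1-\rho/p)}$. Let $E_l$
be the left side of \eqref{general} for $W_l$. For each fixed $l_0$,
\[
\E\Big(1_{\Omega_n}\sum_{l\ge l_0}E_l\Big)\le C2^{-l_0(1-\rho/p)}(n^{-1/p}+r).
\]
As $\hat l\to\infty$ in probability, Markov's inequality gives
$E_{\hat l}=o_P(n^{-1/p}+r)$. By \eqref{transfer} and Lemma~\ref{emp},
$\sup_K|\theta_{K,n}(a)-\theta_K(a)|=o_P(n^{-1/p})$. This proves (a).

For (b), note that $\sqrt{nb}\,n^{-1/p}=O(1)$. By the preceding paragraph and
\eqref{mean}, the statistic equals
\[
\sqrt{nb}\sum_iw_{\tilde K,i}\big[\xi_i(a,b)-\E\{\xi_i(a,b)\mid X_i\}\big]+o_P(1).
\]
Given the covariates, the summands are independent, and on $\Omega_n$ they are
bounded by $C(nb)^{-1/2}\to0$. By uniform convergence of the fits, their total
variance is
\[
(\Pn\tilde K)^{-2}\,\Pn\Big\{\tilde K^2\int H(u)^2V(\cdot,a+bu)\,du\Big\}+o_P(1).
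\]
The function $V$ is bounded. Dominated convergence, the convergence of
$\tilde K$ and the law of large numbers show that this tends in probability to
the stated variance. The Lindeberg theorem, applied conditionally, gives the
limit. The statements about the bias follow from Taylor's theorem and dominated
convergence. \qed

\subsection{Proof of Theorem \ref{smooth}}

The sup norm entropy of $\K_\gamma$ is $O(\delta^{-d/\gamma})$
\citep[Theorem 2.7.1]{VW}. So Theorem~\ref{pop} gives the upper bound in (a).

Take a sufficiently regular, compactly supported orthonormal wavelet $\varphi$
on $\mathbb R^d$, and put $\varphi_{lz}(x)=\varphi(2^lx-z)$. For $l\ge l_0$, a
constant, keep the $\asymp2^{ld}$ translates supported in the unit cube. They
are orthogonal, have mean zero and squared $L_2$ norm $2^{-ld}$, and satisfy
$\sum_z|\varphi_{lz}|\le C$. The wavelet characterization of H\"older spaces
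\citep{Meyer} gives, for a small $c_1$ and all $|\sigma_{lz}|\le1$,
\[
K_\sigma=\tfrac12+c_1\sum_{l,z}2^{-l\gamma}\sigma_{lz}\varphi_{lz}\in\K_\gamma.
\]
It also gives $|PK\varphi_{lz}|\le C2^{-l(\gamma+d)}$ for all $K\in\K_\gamma$.

\paragraph{Part (a).}
Use the levels $l\ge l_0$ with $2^{ld}\le n$. Put $b_l=(2^{ld}/n)^{1/(2s+1)}$
and, for signs $\varepsilon_{lz}$,
\[
\mu_\varepsilon(x,t)=c_2\sum_lb_l^s\,\psi\{(t-a)/b_l\}
\sum_z\varepsilon_{lz}\varphi_{lz}(x).
\]
The $b_l$ form a geometric sequence, so $|\mu_\varepsilon|\le1/2$ for small
$c_2$. The derivatives of the $l$th term in $t$ vanish unless
$|t-a|\asymp b_l$, which holds for boundedly many $l$. Hence
$|\partial_t^{\ell+1}\mu_\varepsilon|\le Cc_2|t-a|^{s-\ell-1}$, and integration
gives (A2) for small $c_2$.

Changing one sign costs divergence at most
$Cc_2^2nb_l^{2s+1}2^{-ld}=Cc_2^2$. By orthogonality and $PK_\sigma=1/2$,
\[
\sup_\sigma|\theta^\varepsilon_{K_\sigma}(a)-\theta^{\varepsilon'}_{K_\sigma}(a)|
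=2c_1c_2\sum_{l,z}2^{-l(\gamma+d)}b_l^s|\varepsilon_{lz}-\varepsilon'_{lz}|.
\]
Assouad's lemma \citep[Chapter 2]{Tsy}, applied coordinate by coordinate, yields
\[
\mathcal R_n^{\rm pop}\ge c\sum_l2^{-l\gamma}(2^{ld}/n)^{1/p}\asymp\Psi_n.
\]

Since $\Psi_n\ge n^{-1/p}$, the term $(k_*/n)^{1/p}$ matters only for the
interval. There we use the classical sup norm argument. Let
$z=(\log n/n)^{1/p}$, and let $\mu$ range over $\asymp z^{-1/s}$ disjointly
supported translates of $g_z$, centered in $\D$ and free of $x$. Each has
divergence at most $c_0^2\log n$ from $\mu=0$. For small $c_0$, (F) gives the
bound $cz$.

For the term $r$, repeat Step 4 with $K=1/2$ and with signs that are constant on
each of $N$ equal subcubes. The mixture agrees with $Q$ unless two covariates
share a subcube, which has probability at most $n^2/N$. Truncate the estimator
to $[-1,1]$ and let $N\to\infty$.

\paragraph{Part (b).}
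With $\hat\mu=0$ and $\hat\pi=\pi=1$, the estimator is
$\sum_i\alpha_iK(X_i)Y_i/\Pn K$. The local linear weights $\alpha_i$ depend only
on the doses. Because $b\to0$ and $nb\to\infty$, with probability tending to one
they sum to one, at most $Cnb$ of them are nonzero, and
$\sum_i\alpha_i(A_i-a)^2\ge cb^2$. Condition on such doses. Taking
$\mu(x,t)=c(t-a)^2$ and $K=1/2$ shows that the risk is at least $cb^2$.

Now take $\mu=0$, and use kernels $K_\sigma$ with a single level $l$, where
$2^{ld}\asymp nb$. Comparing $\sigma$ with $-\sigma$ and using $\Pn K\le1$, the
loss is at least $c_12^{-l\gamma}\sum_z|S_z|$, where
$S_z=\sum_i\alpha_iY_i\varphi_{lz}(X_i)$. Consider the disjoint events on which
$i$ is the only patient with nonzero weight in the support of $\varphi_{lz}$.
They give
\[
\E|S_z|\ge\sum_i|\alpha_i|\,P|\varphi_{lz}|\,(1-C2^{-ld})^{Cnb}\ge c2^{-ld}.
\]
So the worst-case risk is at least
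$c\max\{b^2,(nb)^{-1/\rho}\}\ge cn^{-2/(2\rho+1)}$.

\paragraph{Part (c).}
Put $b=n^{-1/(s\rho+1)}$ and choose $2^{ld}\asymp nb$, so that
$2^{-l\gamma}\asymp b^s$. Take
$\mu_\varepsilon=c_2\psi\{(t-a)/b\}\sum_z\varepsilon_z\varphi_{lz}(x)$. Each
$\theta_K$ equals $\psi\{(t-a)/b\}$ times a number of size at most $Cc_2b^s$, so
it has the required smoothness. Changing one sign costs divergence at most
$Cc_2^2nb2^{-ld}\le Cc_2^2$. As in (a), Assouad's lemma gives the bound
$c2^{-l\gamma}\asymp n^{-s/(s\rho+1)}$. \qed

\subsection{Proof of Theorem \ref{sets}}

For an integer $k\ge1$, cover $\K$ by at most $2^k$ brackets of sets whose gaps
have probability at most $Ck^{-1/\nu}$. Let $N_k$ be the largest number of
sample points in a gap. Chernoff's bound and a union bound give
\[
\Pr(N_k>Cnk^{-1/\nu}+k+u)\le e^{-u}.
\]
Put $\bar k=\lceil n^{\nu/(\nu+1)}\rceil$ and fix a large constant $C'$. If
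$k=2^j\le C'\bar k$, then $k/n\le Ck^{-1/\nu}$, and so
$\E\delta_j\le(\E N_k/n)^{1/q}\le C2^{-j/(q\nu)}$. For larger $j$, note that
$\K$ has at most $2^{\bar k+N_{\bar k}}$ distinct restrictions to the sample.
Hence $\delta_j=0$ unless $\bar k+N_{\bar k}>2^j$. This event has probability at
most $\exp(-2^{j-1})$, and $\delta_j\le1$. Thus \eqref{ent} holds with
$\rho=q\nu$. Finally, $q\nu<p$ is equivalent to $\nu<p-1=1+1/s$. \qed

\end{document}
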